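\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Global regulation of convex port-Hamiltonian systems with hidden lossless modes: a converse theorem for control by interconnection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an output of a port-Hamiltonian system can be regulated globally, against constant disturbances, for every strongly convex Hamiltonian that makes the plant detectable. The structure matrices are constant, the measured and regulated outputs are linear in the gradient of the Hamiltonian, and the plant has two internal oscillators that are not directly damped, measured or forced. The answer consists of two steady-state conditions. If they hold, one linear controller works for all such Hamiltonians, and it is a Control by Interconnection scheme once the measurable dissipation is counted as part of it. If either fails, there is a single such Hamiltonian for which no finite-dimensional, time-invariant, locally Lipschitz controller works, even with an exact model: any that regulates locally has an unbounded closed-loop solution. In particular, there is a passive plant of order six, globally asymptotically stable for every constant input and with unit steady-state gain, that no such controller regulates globally.
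\end{abstract}

\section{INTRODUCTION}

Port-Hamiltonian (pH) models separate the structure of a physical system from its energy function. Control by Interconnection (CbI) exploits this separation by attaching a passive controller to the plant \cite{Ortega2008}. When the structure is constant and the energy is strongly convex, the plant is passive about each of its forced equilibria \cite{Jayawardhana2007}. Global stability then follows from detectability, with no growth bound, decay rate or knowledge of the energy.

The same kind of guarantee has long been sought for integral action on outputs that are not passive. The designs in \cite{Donaire2009,Ortega2012,Romero2013} use state feedback and a change of coordinates. Ferguson, Donaire and Middleton \cite{Ferguson2017} removed the change of coordinates, and their assumptions were relaxed in \cite{Ferguson2017b}. They also observed that, for unmatched disturbances, their controller is a passive interconnection that need not measure the regulated variable (see also \cite{Ferguson2015}). For matched disturbances this realisation fails and plant states must be measured. It is natural to ask whether a better output-feedback controller, perhaps nonlinear and non-passive, could remove this restriction.

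Linear theory suggests that it could, since a slow integrator regulates any stable linear plant with invertible steady-state gain \cite{Davison1976}. The nonlinear versions of this fact rest on exponential stability or contraction \cite{Desoer1985,Simpson2021,Giaccagli2022}, or on passivity of the regulated output \cite{Vanspranghe2025}. The known negative results do not settle the question. Converse passivity theorems \cite{Colgate1988,Stramigioli2015,Khong2018} choose the destabilising passive system after the other half of the loop has been fixed. The recent counterexample for manipulators in \cite{Zhao2026} concerns PID controllers with scalar gains. The obstruction to output feedback in \cite{Mazenc1994} is caused by finite escape times.

This paper answers the question for constant structures that contain two hidden lossless oscillators. We prove that if each strongly convex, detectable Hamiltonian admits some time-invariant global regulator that reads given components of $\nabla\HH$, then a single linear CbI controller regulates them all. Two algebraic conditions decide whether this is so. When they fail, we construct one Hamiltonian that defeats every finite-dimensional, locally Lipschitz controller. Its hidden oscillators imitate a switching disturbance, with the help of a horseshoe, and store the energy that the controller spends on rejecting it. The use of symbolic dynamics to select orbits that gain energy is known in Hamiltonian mechanics \cite{Gelfreich2008}. Here the mechanism must work against all controllers at once, inside one convex and detectable plant.

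Section \ref{sec:basic} fixes the model. Section \ref{sec:main} states and proves the main result. Section \ref{sec:cbi} interprets it in terms of CbI and shows that measuring a few states removes the obstruction. Examples are given in Section \ref{sec:ex} and conclusions in Section \ref{sec:concl}.

\section{Background on port-Hamiltonian systems}\label{sec:basic}

\subsection{Plant model}

The plant is
\begin{equation}\label{plant}
\begin{gathered}
\dot x=Fe+Gu-Dd,\qquad e=\nabla\HH(x),\\
y=G^\top e,\qquad w=Me,\qquad z=Ce,
\end{gathered}
\end{equation}
with state $x\in\RR^n$, input $u\in\RR^m$ and unknown constant disturbance $d$. All matrices are constant, and $F=J-R$ with $J=-J^\top$ and $R=R^\top\ge0$. The entries of $e$ are the \emph{efforts}, such as currents, voltages, velocities and forces. The passive output is $y$, the measurement is $w$, and the output to be regulated is $z\in\RR^p$. It need not be measured.

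\begin{assumption}\label{as:basic}
$G\neq0$, $\ker M\subseteq\ker G^\top$ and $\ker F\cap\ker G^\top=\{0\}$.
\end{assumption}

This assumption is in force throughout. Its second part says that $y$ is measured. Its third part excludes a conserved quantity $k^\top x$ that the input cannot change.

\subsection{Admissible Hamiltonians}

\begin{definition}
A smooth $\HH$ is \emph{admissible} if $\nabla^2\HH\ge\mu I$ for some $\mu>0$ and if, for all constant $u$ and $d$, every bounded solution on $[0,\infty)$ along which $y$ and $Re$ are constant is an equilibrium.
\end{definition}

The second requirement is the detectability used in LaSalle arguments. The first makes $\nabla\HH$ a diffeomorphism of $\RR^n$. It also makes the shifted Hamiltonian \cite{Jayawardhana2007}
\begin{equation}\label{shift}
\HH_{\bar x}(x)=\HH(x)-\HH(\bar x)-\nabla\HH(\bar x)^\top(x-\bar x)
\end{equation}
positive definite about $\bar x$ and radially unbounded. If tildes denote deviations from an equilibrium $(\bar x,\bar u)$, then
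\begin{equation}\label{shiftdot}
\dot\HH_{\bar x}=-\tilde e^\top R\tilde e+\tilde y^\top\tilde u .
\end{equation}

\begin{remark}
For constant structure matrices, the Hamiltonians of \cite{Ferguson2017} are admissible. There $x=\col(x_1,x_2)$, $y=e_1$, $\HH$ is separable and strongly convex, and $J_{12}$ has full column rank. If $y$ is constant then so are $x_1$, $J_{12}e_2$ and $x_2$, in that order. Admissibility requires neither separability nor a rank condition on $J_{12}$.
\end{remark}

\section{Global regulation by output feedback}\label{sec:main}

\subsection{Problem formulation}

A \emph{controller} is a system
\begin{equation}\label{ctrl}
\dot\zeta=f_1(\zeta,w),\qquad u=f_2(\zeta,w)
\end{equation}
of any finite order, with $f_1,f_2$ locally Lipschitz. It may be designed with full knowledge of $\HH$.

The controller \emph{regulates globally} if, for every $d$, the closed loop has a compact, globally asymptotically stable set $\mathcal A_d$ on which $z=0$. It \emph{regulates locally} if there is an open set $\Omega$ such that, for all small $d$, the closed loop has a compact, asymptotically stable set $\mathcal A_d\subset\Omega$ on which $z=0$ and which attracts every solution starting in $\Omega$.

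A \emph{steady state} for $d$ is a pair $(e,u)$ with $Fe+Gu=Dd$. It is \emph{regulated} if $Ce=0$. The \emph{measurable dissipation} is the symmetric matrix $R_M$ given by
\begin{equation}\label{short}
e^\top R_Me=\min_{k\in\ker M}(e+k)^\top R(e+k).
\end{equation}
This is a shorted operator \cite{Anderson1971}. It satisfies $0\le R_M\le R$ and vanishes on $\ker M$, so $R_M^{1/2}e$ is a linear function of $w$. The two conditions are as follows.
\begin{itemize}
\item[(C1)] For every $d$, some regulated steady state satisfies $y^\top u\le e^\top R_Me$.
\item[(C2)] For every $d$, each steady state with $u=0$, $y=0$ and $R_Me=0$ is regulated.
\end{itemize}
Thus the controller should supply no more power than it can see being dissipated, and a steady error should show up in a signal that carries power.

The converse direction needs two internal oscillators that are not directly damped, measured or forced. They may be coupled to the rest of the plant through $\HH$.

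\begin{assumption}\label{as:hidden}
The skew form defined by $J$ has rank at least four on $\ker M\cap\ker R\cap\ker D^\top$.
\end{assumption}

Restriction to a subspace of codimension $c$ lowers the rank of a skew form by at most $2c$. Assumption \ref{as:hidden} therefore holds whenever
\begin{equation}\label{count}
\rank J\ge 2\rank\begin{bmatrix}M^\top&R&D\end{bmatrix}+4 .
\end{equation}

\begin{theorem}\label{thm}
Let Assumption \ref{as:basic} hold.
\begin{enumerate}
\item[(a)] If (C1) and (C2) hold, one linear controller of order $m$ regulates globally for every admissible $\HH$. Each $\mathcal A_d$ is a single equilibrium and the closed loop is pH.
\item[(b)] Suppose that Assumption \ref{as:hidden} holds and that (C1) or (C2) fails. Let $\HH_0$ be admissible and let a bounded subset of $\RR^n$ be given. Then there is an admissible $\HH$, equal to $\HH_0$ on that set, for which every controller that regulates locally has an unbounded closed-loop solution with $d=0$.
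\end{enumerate}
Hence, under both assumptions, every admissible $\HH$ has a global regulator if and only if (C1) and (C2) hold.
\end{theorem}

\subsection{Sufficiency}

For a pair $\pi=(e,u)$, define the wave variables
\begin{equation}\label{waves}
a(\pi)=\col\big(\tfrac12(y-u),R_M^{1/2}e\big),\quad b(\pi)=\tfrac12(y+u),
\end{equation}
and put $q(\pi)=|b|^2-|a|^2=y^\top u-e^\top R_Me$. A steady state for $d=0$ has $y^\top u=e^\top Re$, and hence $q\ge0$.

\begin{lemma}\label{lem:S}
If (C1) holds, there is a linear map $d\mapsto\pi(d)$ such that $\pi(d)$ is a regulated steady state for $d$ with $q\le0$. If (C2) also holds, there is a matrix $S$ with $\|S\|\le1$ such that, for each $d$, exactly one steady state satisfies $b=Sa$, and that steady state is regulated.
\end{lemma}

\begin{IEEEproof}
Choose regulated steady states $\pi_0(d)$ depending linearly on $d$. Let $\mathcal N$ be the space of regulated steady states for $d=0$. In coordinates $\nu$ on $\mathcal N$,
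\[
q(\pi_0(d)+\nu)=d^\top Q_0d+2\nu^\top Q_1d+\nu^\top Q_2\nu ,
\]
with $Q_0$ symmetric and $Q_2\ge0$. Replacing $\pi_0(d)$ by $\pi_0(d)-Q_2^+Q_1d$, where $^+$ is the pseudoinverse, we may assume $Q_2Q_1=0$. Let $P=I-Q_1^+Q_1$ be the orthogonal projector onto $\ker Q_1$. Condition (C1) gives $PQ_0P\le0$. The vector
\[
\nu(d)=-\tfrac12(Q_1^+)^\top Q_0(I+P)d
\]
lies in $\im Q_1\subseteq\ker Q_2$, and
\[
2\nu^\top Q_1d=-d^\top(I+P)Q_0(I-P)d .
\]
Hence $q(\pi_0(d)+\nu(d))=d^\top PQ_0Pd\le0$, which proves the first claim.

Among all maps with the stated properties, choose one for which the range $\mathcal V$ of $d\mapsto a(\pi(d))$ has least dimension. Define $Sa(\pi(d))=b(\pi(d))$ on $\mathcal V$ and $S=0$ on $\mathcal V^\perp$. Since $q\le0$, the matrix $S$ is well defined and $\|S\|\le1$.

It remains to show that a steady state $\pi'=(e',u')$ for $d=0$ with $b=Sa$ is zero. Since $q(\pi')\ge0$, we have $|Sa(\pi')|=|a(\pi')|$, so $a(\pi')\in\mathcal V$. Thus $\pi'$ has the same wave variables as some $\pi(d_0)$. Applying (C2) to $\pi(d_0)-\pi'$ shows that $\pi'\in\mathcal N$.

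Suppose $a(\pi')\ne0$, and take a linear functional $\ell$ with $\ell(a(\pi'))=1$. Write $t=\ell(a(\pi(d)))$. Then $\pi(d)-t\pi'$ is a regulated steady state for $d$. It has the wave variables of $\pi(d-td_0)$, so it has $q\le0$. Its $a$-component lies in $\mathcal V\cap\ker\ell$, which contradicts minimality. Therefore $a(\pi')=0$ and $b(\pi')=0$. This gives $u'=0$, $G^\top e'=0$ and $Fe'=0$, so $e'=0$.
\end{IEEEproof}

We propose the controller
\begin{equation}\label{cbi}
\dot\zeta=-\zeta+S\col(y-\zeta,R_M^{1/2}e),\qquad u=2\zeta-y .
\end{equation}
It reads only $w$ and does not depend on $\HH$. Along its solutions $b=\zeta$ and $\zeta+\dot\zeta=Sa$, so
\begin{equation}\label{store}
\tfrac{d}{dt}|\zeta|^2=e^\top R_Me-y^\top u-\big(|a|^2-|Sa|^2\big)-|\dot\zeta|^2 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm}(a)]
Closed-loop equilibria correspond to steady states with $b=Sa$. By Lemma \ref{lem:S} there is exactly one for each $d$, and it has $z=0$. By linearity, \eqref{store} also holds for deviations from it. With \eqref{shiftdot}, the function $\mathcal W=\HH_{\bar x}+|\tilde\zeta|^2$ satisfies
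\[
\dot{\mathcal W}=-\tilde e^\top(R-R_M)\tilde e-\tilde a^\top(I-S^\top S)\tilde a-|\dot\zeta|^2\le0 .
\]
Consider a bounded solution with $\dot{\mathcal W}\equiv0$. Then $\zeta$ is constant, $S\tilde a=\tilde\zeta$, and $\tilde a=S^\top S\tilde a=S^\top\tilde\zeta$ is constant. So $y$, $u$ and $R_Me$ are constant. Since $(R-R_M)\tilde e=0$, so is $Re$. By admissibility the solution is the equilibrium, and LaSalle's principle gives global asymptotic stability.

Finally, the closed-loop vector field is a constant matrix times the gradient of $\HH+|\zeta|^2$, plus the disturbance. The computation above shows that the symmetric part of this matrix is negative semidefinite.
\end{IEEEproof}

\subsection{A programmable Hamiltonian}

Let Assumption \ref{as:hidden} hold. Take a four-dimensional subspace of $\ker M\cap\ker R\cap\ker D^\top$ on which $J$ is nondegenerate. Let the columns of $T_h$ be a symplectic basis of it, and those of $T_o$ a basis of its $J$-orthogonal complement. Use $[T_o\;T_h]^\top x$ as the new state. This affects none of the properties in Theorem \ref{thm}. We may therefore assume that $x=\col(x_o,\xi,\eta)$, with $\xi,\eta\in\RR^2$, and
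\[
F=\diag(F_o,\JJ,\JJ),\qquad \JJ=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
while $G=\col(G_o,0)$, $D=\col(D_o,0)$ and $M=[M_o\;0]$. A vector is called \emph{outer} if its last four entries vanish. In polar coordinates $(r,\theta)$ for $\xi$, the equation $\dot\xi=\JJ\nabla_\xi\HH$ reads
\begin{equation}\label{polar}
r\dot\theta=\partial_r\HH,\qquad r\dot r=-\partial_\theta\HH .
\end{equation}

The oscillator $\xi$ will serve as a clock and an energy store. The initial value of $\eta$ will encode an infinite list of instructions. For this we use a standard horseshoe, in the anti-integrable form of \cite{Aubry1990}.

\begin{lemma}\label{lem:tape}
Let $\tau>0$, an integer $N\ge1$ and an open disc in $\RR^2$ be given. There are a smooth function $K(\eta,t)$, $\tau$-periodic in $t$ and supported in the disc, and disjoint compact subsets $\mathcal B_1,\dots,\mathcal B_N$ of the disc, with the following property. For every sequence $(\alpha_i)_{i\ge-1}$ in $\{1,\dots,N\}$, some solution of $\dot\eta=\JJ\nabla_\eta K$ satisfies $\eta(i\tau)\in\mathcal B_{\alpha_i}$ for all $i\ge-1$.
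\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be smooth, with $\varphi(v)=8(N+1)(v-\alpha)$ for $|v-\alpha|\le\frac14$ and $\alpha=1,\dots,N$. The map $(\eta_1,\eta_2)\mapsto(\eta_2,\varphi(\eta_2)-\eta_1)$ is a quarter turn followed by a shear. Both are Hamiltonian flows. Running them in succession, with speeds that vanish smoothly at the changeovers, makes this map the period map of a smooth $\tau$-periodic Hamiltonian. With $v_{-2}=0$, the points $(v_{i-1},v_i)$ form an orbit if
\[
v_i=\alpha_i+\frac{v_{i-1}+v_{i+1}}{8(N+1)},\qquad i\ge-1 .
\]
The right side is a contraction of the set $\sup_i|v_i-\alpha_i|\le\frac14$ into itself, so a solution exists. Take $\mathcal B_\alpha=[0,N+1]\times[\alpha-\frac14,\alpha+\frac14]$. The arcs of duration $\tau$ that start in these sets fill a compact set. Cut off the Hamiltonian outside a neighbourhood of it, then translate and dilate the plane to fit the disc.
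\end{IEEEproof}

Detectability will be obtained by a perturbation that leaves the horseshoes intact. The argument is a dimension count of the kind used for generic observability \cite{Aeyels1981}.

\begin{lemma}\label{lem:generic}
Let $\HH_1$ be smooth with $\nabla^2\HH_1\ge\mu I$, $\mu>0$, and let $\mathcal U\subset\RR^n$ be closed. Suppose that, for constant $u$ and $d$, every bounded solution that stays in $\mathcal U$ and has constant $y$ and $Re$ is an equilibrium. Then some admissible $\HH$ has the same values and gradient as $\HH_1$ on $\mathcal U$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal P$ be an open ball in the space of polynomials on $\RR^n$ of degree at most $2n+2$. Summing bump functions with rapidly decreasing coefficients gives a smooth $\psi\ge0$ with zero set $\mathcal U$ and $\|\nabla^2(\psi P)\|\le\mu/2$ for all $P\in\mathcal P$. Each $\HH_P=\HH_1+\psi P$ is strongly convex and agrees with $\HH_1$ to first order on $\mathcal U$.

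Let $g_0$ be a nonzero column of $G$. For $x_0\notin\mathcal U$ and $v\ne0$, consider
\[
\dot x=F\big(\nabla\HH_P(x)-\nabla\HH_P(x_0)\big)+v,\qquad x(0)=x_0 .
\]
Let $\Psi_i(P,x_0,v)$ be the $i$th time derivative of $g_0^\top\nabla\HH_P(x(t))$ at $t=0$, for $1\le i\le2n+1$. It equals $\nabla^{i+1}\HH_P(x_0)[g_0,v,\dots,v]$ plus terms that involve only derivatives of order at most $i$. The leading term is a nonzero linear functional of the symmetric tensor $\nabla^{i+1}\HH_P(x_0)$. Since $\psi(x_0)>0$, the derivatives of $\psi P$ at $x_0$ up to order $2n+2$ are linear coordinates for $P$. By this triangular structure, $\Psi$ is a submersion.

Its zero set has dimension $\dim\mathcal P+2n-(2n+1)$, so it projects to a null subset of $\mathcal P$. Choose $P$ outside this subset. For constant $u$ and $d$, a nonconstant solution has $\dot x\ne0$ at all times. If it also has constant $y$, it can therefore never leave $\mathcal U$. The hypothesis now shows that $\HH_P$ is admissible.
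\end{IEEEproof}

Taking $\mathcal U=\emptyset$ shows that admissible Hamiltonians exist.

Fix a unit vector $g\in\RR^{n-4}$ with $G_o^\top g\ne0$. Fix a smooth $\rho\ge0$, supported in $[0,2]$, with $\sum_{i\in\mathbb Z}\rho(t-i)=1$. For each integer $j\ge1$ put $\tau_j=2\pi/j$, and let $\Gamma_j$ be a finite $1/j$-net of the ball of radius $j$ in $\RR^{n-4}$. Given an integer $\kappa_j$, a \emph{$j$-programme} is a signal
\begin{equation}\label{prog}
c(t)=\sum_{i\ge-1}\rho\Big(\frac{t}{\tau_j}-i\Big)c_i+\frac{\sin(\kappa_jt)}{j}\,g,\quad t\ge0,
\end{equation}
with arbitrary $c_i\in\Gamma_j$. On $[i\tau_j,(i+1)\tau_j]$ the sum is a convex combination of $c_{i-1}$ and $c_i$. The small ripple is needed only for detectability.

\begin{proposition}\label{prop:prog}
Let Assumption \ref{as:hidden} hold, let $\HH_0$ be admissible and let $\varrho>0$. There are an admissible $\HH$, a number $\lambda>0$ with $\lambda\HH=\HH_0$ on $|x|\le\varrho$, and integers $\kappa_j$, such that the following holds for all large $j$. Let $c$ be a $j$-programme, and suppose that $x_o$ and a continuous $u$ satisfy
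\begin{equation}\label{outer}
\dot x_o=F_oe_o+G_ou,\quad e_o=x_o+c,\quad |x_o|\le j
\end{equation}
on $[0,\infty)$, with $\int_0^te_o^\top\dot x_o\to+\infty$. Then $x_o$ is the first component of an unbounded solution of \eqref{plant}, with input $u$ and $d=0$, along which $\nabla_{x_o}\HH=e_o$.
\end{proposition}

\begin{IEEEproof}
Let $\beta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\emph{Step 1: the base.} Define the convex radial function $\Theta$ by $\Theta(0)=0$ and $\nabla\Theta=(1-\beta(|x|/\varrho))x$. Put
\[
\HH_b=\Theta+\lambda^{-1}\beta\big(|x|/(2\varrho)\big)\HH_0 .
\]
Its Hessian is at least $\lambda^{-1}\nabla^2\HH_0$ on $|x|\le2\varrho$, and at least $I/2$ elsewhere if $\lambda$ is large. It equals $\HH_0/\lambda$ on $|x|\le\varrho$, and $\frac12|x|^2$ plus a constant on $|x|\ge4\varrho$.

\emph{Step 2: the channels.} For $j>\varrho+1$ define the annuli
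\begin{align*}
\mathcal O_j&=\{4j\le|\eta|\le4j+1\},\\
\mathcal O_j'&=\{4j-1<|\eta|<4j+2\}.
\end{align*}
The sets $\mathcal O_j'$ have disjoint closures. Apply Lemma \ref{lem:tape} with period $\tau_j$, alphabet $\Gamma_j$ and a disc inside $\mathcal O_j$. This gives $K_j$ and sets $\mathcal B_\alpha$, $\alpha\in\Gamma_j$. Let $\phi_{t\to t'}$ be the flow of $K_j$ from time $t$ to time $t'$. Choose a smooth map $\gamma_j$, supported in the disc, with $|\gamma_j|\le j$ and $\gamma_j=\alpha$ near each $\mathcal B_\alpha$. Choose a smooth $\chi_j:\RR^2\to[0,1]$, supported in $\mathcal O_j'$ and equal to $1$ near $\mathcal O_j$. With an integer $\omega_j$ and $\hat\eta=\exp(-\omega_j\theta\JJ)\eta$, define
\begin{align*}
Z_j(\eta,\theta)&=\sum_{i\in\mathbb Z}\rho\Big(\frac{\theta}{\tau_j}-i\Big)\gamma_j\big(\phi_{\theta\to i\tau_j}(\hat\eta)\big)\\
&\qquad+\chi_j(\eta)\frac{\sin(\kappa_j\theta)}{j}\,g,\\
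V_j&=K_j(\hat\eta,\theta)+\beta(|x_o|/L_j)\,x_o^\top Z_j(\eta,\theta).
\end{align*}
These functions are smooth, $2\pi$-periodic in $\theta$ and supported in $\{\eta\in\mathcal O_j'\}$, and $|Z_j|\le j+1$. Put
\begin{equation}\label{H1}
\HH_1=\HH_b+h\big(\tfrac12|\eta|^2\big)+\sum_j\big(1-\beta(3r/r_j)\big)V_j .
\end{equation}
Here $h$ is smooth, convex and nondecreasing, vanishes for $|\eta|\le\varrho$, and has slope $\omega_j-1$ for $\eta\in\mathcal O_j'$. Such an $h$ exists when the $\omega_j$ are positive and increasing. If $L_j>j$, then near the \emph{channel}
\[
\mathcal U_j=\{|x_o|\le j,\ r\ge r_j,\ \eta\in\mathcal O_j\}
\]
we have, up to a constant, $\HH_1=\frac12r^2+U_j$, where
\begin{equation}\label{channel}
U_j=\tfrac12|x_o|^2+\tfrac12\omega_j|\eta|^2+K_j(\hat\eta,\theta)+x_o^\top Z_j .
\end{equation}
In particular $\dot\theta=1$ and $e_o=x_o+Z_j$ in the channel.

\emph{Step 3: the constants.} We choose $L_j$, $\omega_j$, $\kappa_j$ and $r_j$ in this order.

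Take $L_j>j$ so large that $\|\nabla_{x_o}^2V_j\|\le\frac18$. Since rotations are isometries, $\nabla_{x_o\eta}V_j$ and $\nabla_\eta^2V_j$ are bounded by a constant $C_j$ that does not depend on $\omega_j$ or $\kappa_j$. Take $\omega_j\ge1+C_j+8C_j^2$, increasing in $j$. On $\{\eta\in\mathcal O_j'\}$ the first two terms of \eqref{H1} have Hessian $\diag(I,I,\omega_jI)$. From $2C_jst\le\frac18s^2+8C_j^2t^2$, the Hessian of $\HH_1$ in $(x_o,\eta)$ is at least $\frac34I$ there.

Next consider a solution that stays in $\mathcal U_j$, with $u$ and $d$ constant. We have $|e_o|\le2j+1$, and $\dot x_o-F_oe_o$ is constant. As $x_o$ is bounded, $\dot x_o$ has zero mean, so $|\dot x_o|\le2\|F_o\|(2j+1)$. Also $\dot\eta$ is bounded independently of $\kappa_j$ and $r_j$. Hence $\dot y$ is the sum of $(\kappa_j/j)\cos(\kappa_j\theta)G_o^\top g$ and a term bounded independently of $\kappa_j$, $r_j$, $u$ and $d$. Take $\kappa_j$ so large that $y$ cannot be constant.

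Finally, the $j$th summand in \eqref{H1} is now a fixed function of $(x_o,\xi/r_j,\eta)$ with bounded derivatives. Its second derivatives that involve $\xi$ are $O(1/r_j)$. Take $r_j$ so large that $\nabla^2\HH_1\ge I/2$ on $\{\eta\in\mathcal O_j'\}$. Outside these sets $\nabla^2\HH_1\ge\nabla^2\HH_b$, so $\HH_1$ is strongly convex.

\emph{Step 4: admissibility.} Let $\mathcal U$ be the union of the ball $|x|\le\varrho$ and the channels. These closed sets are disjoint and locally finite, so a solution that stays in $\mathcal U$ stays in one of them. In a channel, $y$ is not constant. In the ball, the solution is a time-rescaled solution for $\HH_0$, which is admissible. Lemma \ref{lem:generic} therefore provides $\HH$.

\emph{Step 5: running a programme.} Let $c$ be given by \eqref{prog}. Choose a solution $\hat\eta$ of the flow of $K_j$ with $\hat\eta(i\tau_j)\in\mathcal B_{c_i}$ for $i\ge-1$. Put $\theta=t$ and $\eta=\exp(\omega_jt\JJ)\hat\eta$. Along this curve $Z_j=c$. Moreover $\nabla_\eta Z_j=0$, because $\gamma_j$ and $\chi_j$ are locally constant at the relevant points. Thus $\nabla_{x_o}U_j=e_o$ and $\dot\eta=\JJ\nabla_\eta U_j$, which gives $\dot U_j=e_o^\top\dot x_o+\partial_\theta U_j$. Define $r$ by
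\[
\tfrac12r(t)^2=\tfrac12r(0)^2+U_j(0)-U_j(t)+\int_0^te_o^\top\dot x_o .
\]
Then $r\dot r=-\partial_\theta U_j$, as \eqref{polar} requires. Since $U_j$ is bounded along the curve, a large $r(0)$ ensures that $r\ge r_j$ for all $t\ge0$, and $r\to\infty$. The curve stays in $\mathcal U_j$, where $\nabla\HH=\nabla\HH_1$, so it is the required solution.
\end{IEEEproof}

\subsection{Necessity}

We now make the plant imitate a disturbance that switches between $d$ and $-d$. The imitation is allowed an additional unmeasured effort $k$ and a small additional disturbance $\delta$.

\begin{proposition}\label{prop:power}
Let $\HH$ be given by Proposition \ref{prop:prog}. Suppose that a controller regulates locally and that all closed-loop solutions with $d=0$ are bounded. For each small $d$ there is then a $\Lambda$ with the following property. For every $\varepsilon>0$ there is an $\varepsilon'>0$ such that, for all outer $k\in\ker M$ and all outer $\delta$ with $|\delta|\le\varepsilon'$, some pair with $|e|,|u|\le\Lambda$ satisfies
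\begin{gather}
Fe+Gu=Dd+\delta,\qquad |Ce|\le\varepsilon,\label{test1}\\
(e+k)^\top(Fk+Dd+\delta)\le0 .\label{test2}
\end{gather}
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: a virtual loop.} Write $\Delta=Dd+\delta$. Connect the controller to
\begin{equation}\label{virtual}
\dot{\hat x}=F(\hat e+\nu)+Gu-s\Delta,\qquad w=M(\hat e+\nu),
\end{equation}
where $\hat e=\nabla\HH(\hat x)$, $s(t)=\pm1$ and $\nu(t)$ is a perturbation. For $\nu=\delta=0$ and constant $s$, this is the true closed loop with disturbance $sd$.

Let $\mathcal K\subset\Omega$ be a compact neighbourhood of $\mathcal A_d\cup\mathcal A_{-d}$. Both sets attract $\mathcal K$ uniformly, so the unperturbed orbits from $\mathcal K$ form a bounded set. Let $\mathcal K'$ be its closed unit neighbourhood. Let $\Lambda$ bound $|\hat e|$ and $|u|$ on $\mathcal K'$ for $|\nu|\le1$.

Choose $\varepsilon_0<1$ so that the closed $2\varepsilon_0$-neighbourhoods of $\mathcal A_{\pm d}$ lie in $\mathcal K\cap\{|C\hat e|\le\varepsilon\}$. Choose $T_0>0$ so that unperturbed solutions from $\mathcal K$ are within $\varepsilon_0$ of $\mathcal A_{sd}$ after time $T_0$. By Gronwall's inequality there is an $\varepsilon'\le1$ such that, for $|\nu|,|\delta|\le\varepsilon'$ and constant $s$, solutions from $\mathcal K$ stay within $\varepsilon_0$ of the unperturbed ones for time $2T_0$. Restarting at multiples of $T_0$ shows that they remain in $\mathcal K'$, and in $\mathcal K\cap\{|C\hat e|\le\varepsilon\}$ after time $T_0$.

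Now let $s$ be the square wave with half-period $T>\max\{T_0,2,1/\varepsilon'\}$, and start in $\mathcal K$. As long as $|\nu|\le1/T$, the solution stays in $\mathcal K'$, and $|C\hat e|\le\varepsilon$ except during the first $T_0$ units of each half-period.

\emph{Step 2: realising the virtual loop.} Let $\sigma(t)$ be the mean of $s$ over $[t-1,t+1]$. It is Lipschitz, has zero mean, and equals $s$ except within one unit of a switch. Define $v$ by
\[
\dot v=\sigma Fk+s\Delta,\qquad v(0)=0 .
\]
Then $v$ is outer and periodic. Put
\begin{equation}\label{wish}
\begin{gathered}
x_o=\hat x_o+v_o,\qquad c^*=\hat e_o+\sigma k_o-x_o,\\
\nu=\col(c-c^*,0),
\end{gathered}
\end{equation}
where $c$ is the $j$-programme in which $c_i$ is a point of $\Gamma_j$ nearest to $c^*(i\tau_j)$, and $c_{-1}=c_0$. This rule is causal. On each interval $[i\tau_j,(i+1)\tau_j]$ the signal $c$ is already known, and \eqref{ctrl}, \eqref{virtual} and \eqref{wish} form a locally Lipschitz differential equation.

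As long as $|\nu|\le1/T$, Step 1 bounds $|x_o|$, $|c^*|$ and the Lipschitz constant of $c^*$ by a number $\ell$ that does not depend on $j$. For $j\ge\ell$, \eqref{prog} then gives
\[
|\nu|\le 2/j+2\tau_j\ell .
\]
Choose $j$ so large that this is less than $1/T$. Since $\nu$ is continuous and $|\nu(0)|\le2/j$, the solution exists and satisfies $|\nu|<1/T$ for all $t\ge0$.

The signal $e_o=x_o+c$ equals $\hat e_o+\nu_o+\sigma k_o$. Hence \eqref{outer} holds, and the controller receives $w=M_oe_o$. If $\int_0^te_o^\top\dot x_o$ tended to $+\infty$, Proposition \ref{prop:prog} would give an unbounded solution of the true closed loop with $d=0$. There is therefore a period of $s$ over which the mean of $e_o^\top\dot x_o$ is at most $1/T$.

\emph{Step 3: averaging.} Let $e_T$ and $u_T$ be the means of $s\hat e$ and $su$ over that period. The signals $\hat x$, $\dot{\hat x}$, $\hat e$ and $\dot v$ are bounded independently of $T$. Multiplying \eqref{virtual} by $s$ and averaging gives
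\[
Fe_T+Gu_T=\Delta+O(1/T),
\]
and Step 1 gives $|Ce_T|\le\varepsilon+O(1/T)$. Since $\JJ$ is skew,
\[
e_o^\top\dot x_o=(\hat e+\nu+\sigma k)^\top(\dot{\hat x}+\dot v).
\]
Dropping the explicit $\nu$ and replacing $\sigma$ by $s$ changes the mean by $O(1/T)$. The terms $\hat e^\top\dot{\hat x}$ and $sk^\top\dot{\hat x}$ are derivatives of bounded functions on each half-period, so their means are $O(1/T)$. What remains is $(s\hat e+k)^\top(Fk+\Delta)$. Thus
\[
(e_T+k)^\top(Fk+\Delta)\le O(1/T).
\]
Any limit point of $(e_T,u_T)$ as $T\to\infty$ is the required pair.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm}(b)]
Apply Proposition \ref{prop:prog} with a ball that contains the given set. The Hamiltonian in the theorem is $\lambda\HH$. Multiplying time by $\lambda$ and dividing $u$, $d$ and the outputs by $\lambda$ turns its plant into that of $\HH$, so it suffices to treat $\HH$. Suppose that some controller regulates locally and has only bounded solutions for $d=0$. We derive (C1) and (C2). By homogeneity, only small $d$ need be considered.

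For (C1), let $\mathcal C$ be the compact convex set of regulated steady states for $d$ with $|e|,|u|\le\Lambda$. For outer $k\in\ker M$ put
\[
\Phi=(e+k)^\top(Fk+Dd).
\]
Take $\delta=0$ and let $\varepsilon\to0$ in Proposition \ref{prop:power}. This shows that $\mathcal C$ is nonempty and $\min_{\mathcal C}\Phi\le0$ for each $k$. The function $\Phi$ is continuous, affine on the compact convex set $\mathcal C$, and concave in $k$. For such functions $\min_{\mathcal C}\sup_k\Phi=\sup_k\min_{\mathcal C}\Phi$ \cite{Sion1958}. Hence one point of $\mathcal C$ has $\Phi\le0$ for all $k$. Since $Dd=Fe+Gu$ and $G^\top k=0$,
\[
\Phi=y^\top u-(e+k)^\top R(e+k).
\]
The matrices $R$ and $M$ ignore the last four entries, so the supremum over outer $k$ is $y^\top u-e^\top R_Me$. This proves (C1).

For (C2), suppose that $Fe_0=Dd$, $G^\top e_0=0$ and $R_Me_0=0$, but $Ce_0\ne0$. By \eqref{short} there is an outer $k\in\ker M$ such that $l=e_0+k$ satisfies $Rl=0$. Also $G^\top l=0$. Take $\varepsilon<|Ce_0|$, and let $\delta$ be the outer part of $-tC^\top Ce_0$ with $t>0$ small. Let $(e,u)$ satisfy \eqref{test1} and \eqref{test2}, and put $e'=e-e_0$. Then $Fe'+Gu=\delta$, so $e'$ is outer and
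\[
e'^\top Fl=-l^\top Fe'=-l^\top\delta .
\]
The left side of \eqref{test2} is therefore
\[
(e'+l)^\top(Fl+\delta)=e'^\top\delta=t(Ce_0-Ce)^\top Ce_0>0 ,
\]
a contradiction.

The last sentence of the theorem follows, because admissible Hamiltonians exist and a global regulator is a local one with bounded solutions.
\end{IEEEproof}

\begin{remark}
Part (b) asserts the existence of one Hamiltonian and, for each controller, of one unbounded solution. The Hamiltonian is not separable and its Hessian is unbounded. We do not claim that the unbounded solutions fill a set of positive measure, and other Hamiltonians with the same structure may well admit a regulator. What is excluded is a global guarantee based only on strong convexity, detectability and knowledge of $\HH$ on a bounded set.
\end{remark}

\section{Interpretation of the result in terms of C{b}I}\label{sec:cbi}

Following \cite{Ferguson2017}, we count the measurable dissipation as part of the controller. The ranges of $G$ and $R_M$ lie in $\im M^\top$, so \eqref{cbi} gives $Gu-R_Me=-M^\top y_c$ for a linear function $y_c$ of $(\zeta,w)$. The plant becomes
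\[
\dot x=\big(J-(R-R_M)\big)e-M^\top y_c-Dd,\qquad w=Me ,
\]
and \eqref{store} gives $\frac{d}{dt}|\zeta|^2\le w^\top y_c$. The closed loop is thus a power-preserving interconnection of a pH plant and a passive controller. Under Assumption \ref{as:hidden}, Theorem \ref{thm} says that this scheme is complete: it covers every structure for which all admissible Hamiltonians can be regulated.

\begin{remark}
Suppose that all dissipation is at the port, so that $R=GR_1G^\top$ with $R_1\ge0$. Then $R_M=R$, the conditions do not involve $M$, and \eqref{cbi} reads only $y$. As long as Assumption \ref{as:hidden} holds, further effort sensors do not enlarge the set of outputs that can be regulated for all admissible $\HH$. This includes a sensor on $z$ itself.
\end{remark}

When disturbances may act at every sensor, only outputs that are determined by the passive output in steady state remain.

\begin{proposition}\label{prop:passive}
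Suppose that $\im C^\top\subseteq\im M^\top\subseteq\im D$ and that (C1) holds. Then there is a matrix $K$ such that $z=Ky$ in every steady state.
\end{proposition}

\begin{IEEEproof}
Let $\pi(d)=(e(d),u(d))$ be as in Lemma \ref{lem:S}. The quadratic form $e(d)^\top Dd=y^\top u-e^\top Re$ is at most $q$, so it is nonpositive. Given $v\in\RR^p$, choose $d_0$ with $Dd_0=C^\top v$, and let $(e_0,u_0)=\pi(d_0)$. Then $e(d)^\top Dd_0=0$ for all $d$. The form vanishes at $d_0$, so $d_0$ is in its kernel, which gives $D^\top e_0=0$. Hence $Me_0=0$ and $G^\top e_0=0$, and the vanishing of the form gives $Re_0=0$. For any steady state $(e,u)$,
\[
v^\top z=e^\top(Fe_0+Gu_0)=-e_0^\top Fe+y^\top u_0=y^\top u_0 .
\]
Letting $v$ run through a basis gives $K$.
\end{IEEEproof}

The state-feedback controller of \cite{Ferguson2017} escapes these restrictions because its energy depends on the difference between a linear function of the state and the integrator. That device works for every admissible $\HH$. The following extension is an instance of forwarding \cite{Mazenc1996,Astolfi2017}.

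\begin{proposition}\label{prop:state}
Suppose that $\left[\begin{smallmatrix}F&G\\C&0\end{smallmatrix}\right]$ has full row rank. Put $N=C(F-GG^\top)^{-1}$ and $E=NG$. For every admissible $\HH$ and every $d$, the feedback
\begin{equation}\label{state}
\dot\zeta=z,\qquad u=-y-E^\top(Nx-\zeta)
\end{equation}
gives a globally asymptotically stable equilibrium with $z=0$.
\end{proposition}

\begin{IEEEproof}
If $(F-GG^\top)e=0$, then $G^\top e=0$ and $Fe=0$, so the inverse exists. The rank condition says that $E$ has full row rank. With $\vartheta=Nx-\zeta$,
\begin{align*}
\dot x&=(F-GG^\top)e-GE^\top\vartheta-Dd,\\
\dot\vartheta&=-EE^\top\vartheta-NDd .
\end{align*}
There is one equilibrium, and $z=\dot\zeta=0$ there. The derivative of $\HH_{\bar x}+\frac12|\tilde\vartheta|^2$ is
\[
-\tilde e^\top R\tilde e-|\tilde y|^2-\tilde y^\top E^\top\tilde\vartheta-|E^\top\tilde\vartheta|^2\le0 .
\]
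It vanishes only when $R\tilde e$, $\tilde y$ and $\tilde\vartheta$ do. Admissibility and LaSalle's principle complete the proof.
\end{IEEEproof}

\begin{remark}
Assumption \ref{as:hidden} cannot simply be dropped. Suppose that $R>0$ and that the rank condition holds. Use $\dot\zeta=z$ and $u=-y+v$, with $v=\gamma E^\top\zeta$. The derivative of $\HH_{\bar x}+\frac\gamma2|\tilde\vartheta|^2$ is
\[
-\tilde e^\top R\tilde e-|\tilde y|^2+\tilde y^\top\tilde v-|\tilde v|^2+\gamma\tilde v^\top E^\top N\tilde x .
\]
Since $|\tilde x|\le|\tilde e|/\mu$, this is negative definite for small $\gamma>0$. Yet for $M=D=I$, Proposition \ref{prop:passive} shows that (C1) fails unless $C=KG^\top$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Electrical network}

Take the circuit of \cite{Ferguson2017}, with unit resistance, and add two lossless resonators that couple to it through the energy:
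\begin{equation}\label{circuit}
\begin{aligned}
\dot x_1&=-e_1-e_2+u-d_1,&\dot\xi&=\JJ\nabla_\xi\HH,\\
\dot x_2&=e_1-d_2,&\dot\eta&=\JJ\nabla_\eta\HH .
\end{aligned}
\end{equation}
The current $y=e_1$ and the voltage error $z=e_2$ are both measured. Both assumptions hold, and $R_M=R$.

If only $d_2$ acts, the regulated steady state has $y=u=d_2$. Then (C1) holds with equality, and (C2) holds. The controller \eqref{cbi} is $\dot\zeta=y-\zeta$, $u=2\zeta-y$. Together with the plant resistor it has impedance $2s/(1+s)$. This is a resistor in parallel with an inductor, as in \cite{Ferguson2017}.

If only $d_1$ acts, every steady state has $y=0$ and $z=u-d_1$, so (C2) fails. Consider
\[
\HH_0=\tfrac12(x_1+\xi_1+\eta_1)^2+\tfrac12x_2^2+\tfrac12|\xi|^2+|\eta|^2 .
\]
On a bounded solution with constant $e_1$, first $x_2$ and then $x_1$ must be constant. So $\xi_1+\eta_1$ is constant. The resonators have frequencies $1$ and $2$, so both are at rest. Thus $\HH_0$ is admissible.

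Let $\HH$ be given by Theorem \ref{thm}(b). The resulting plant has order six and is linear on an arbitrarily large ball. By \eqref{shiftdot} and admissibility, it has a globally asymptotically stable equilibrium for every constant input, and $z\to u-d_1$. Its linear part is Hurwitz with unit steady-state gain, so $\dot u=-\gamma z$ regulates locally for small $\gamma>0$ \cite{Davison1976}. Nevertheless this integrator, and every other controller \eqref{ctrl} that regulates locally, has an unbounded solution. Global stability, passivity and convexity therefore do not suffice for a global low-gain theorem.

If the single quantity $x_1+2x_2$ is also measured, \eqref{state} becomes $\dot\zeta=e_2$, $u=-e_1-x_1-2x_2-\zeta$. It regulates the same plant globally.

\subsection{Mechanical systems}

Consider a frictionless system in canonical coordinates,
\[
\dot q=\nabla_p\HH-B_2d_2,\qquad \dot p=-\nabla_q\HH+Bu-B_1d_1,
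\]
with $B\neq0$. The regulated output $z=C_q\nabla_q\HH$ is an internal force. By \eqref{count}, Assumption \ref{as:hidden} holds when the number of degrees of freedom exceeds the number of sensors and disturbance channels by at least two.

If only the velocity disturbance $d_2$ acts, each $d_2$ has a steady state with $u=0$, and all such steady states have $\nabla_q\HH=0$. Both conditions hold. A passive controller at the port regulates $z$ for every admissible $\HH$, whatever the degree of underactuation.

If only the force disturbance $d_1$ acts, every steady state has $y=0$. The conditions then hold exactly when $C_qB_1=0$, that is, when the load has no static effect on $z$. Otherwise some admissible $\HH$ has no global regulator. That $\HH$ is a general convex function of $(q,p)$, and we make no such claim for sums of kinetic and potential energy.

\section{Conclusion}\label{sec:concl}

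For constant pH structures with two hidden lossless oscillators, two steady-state conditions decide whether global regulation from effort measurements is possible for every admissible Hamiltonian. When they hold, a linear CbI controller suffices. When they fail, one admissible Hamiltonian defeats every finite-dimensional, time-invariant, locally Lipschitz controller. Under the usual rank condition, measuring $z$ and one linear function of the state per regulated output removes the obstruction. The split found in \cite{Ferguson2017}, between disturbances rejected by interconnection and those that call for state measurements, is thus a property of this class of problems.

The theorem does not cover controllers whose gains decay in time, a single hidden oscillator, or state-dependent structure matrices. We also do not know whether the Hamiltonian in part (b) can be taken with bounded Hessian.

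\end{document}
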